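\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nt}[1]{\lvert #1\rvert_\theta}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Periodic Event-Triggered Prescribed-Time Tracking of Euler--Lagrange Systems at the Torque Limits under a Recurrent Reserve Condition}
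\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kashyap, Karnan, Jagtap and Keshavan proposed a periodic event-triggered controller that is to bring an unknown Euler--Lagrange system close to a reference in prescribed time, under state and torque limits. Their theorem states no condition on the torque limits, although one is needed. The usual sufficient conditions leave spare torque for feedback at every instant. This article proves a guarantee on the infinite horizon without such a margin. The dynamics are assumed locally Lipschitz. The planned motion must stay slightly inside the state limits, and its torque demand must lie in the \emph{closed} torque box. The remaining hypothesis is a reserve condition: on recurring blocks of time, short-window averages of the demand stay a distance of order $h$ from the limits, where $h$ is the monitoring period. For small $h$, a decentralised controller that uses plant bounds only for tuning then respects all constraints and keeps the tracking error of order $h$ at all times after the prescribed one. The demand may be saturated for any fraction of the time below one, and for all of the time if it alternates between the limits fast enough. For periodic tasks with a margin on one interval, however short, we obtain a necessary and sufficient feasibility condition. Scalar examples show that the orders of the accuracy, the reserve, the window length and the update rate cannot be improved.
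\end{abstract}

\section{Introduction}

Robots described by Euler--Lagrange (EL) equations often have to meet state, input and temporal (SIT) constraints together. The temporal requirement pushes the motion towards the torque limits: along a minimum-time trajectory on a given path, at least one actuator is saturated \cite{shin,arai}. A saturated actuator can correct errors in one direction only. Established remedies therefore change the timing of the motion online, or give priority to the path over its timing \cite{dahl,arai,pham}. A digital controller faces a further difficulty. It notices a change of load one sampling period late, and the momentum lost in that period cannot be recovered while the actuator stays saturated.

Kashyap, Karnan, Jagtap and Keshavan \cite{source} study periodic event-triggered control (PETC) of unknown EL systems under SIT constraints. Their main result, \cite[Theorem 3.1]{source}, asserts local prescribed-time prescribed-bound (PTPB) stability in the sense of \cite{csk}. Its hypotheses do not relate the torque limits to the load, and its proof takes a positive lower bound on the saturation ratio as given. Some relation is needed. The plant $\ddot q+2=u$ with $|u|\le1$ has all the listed properties, but every admissible input gives $\ddot q\le-1$. The question is thus how little actuator authority suffices.

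Table~\ref{tab} lists the closest results. The continuous-time designs of \cite{das,stc} require the limits to exceed a worst-case load by a term set aside for feedback. Further sufficient input levels, including an integral condition, are derived in \cite{dong}. The bang-bang funnel controller \cite{liberzon} and sampled-data funnel control \cite{lanza} need inputs that dominate a bound on the drift. The same is true of the classical accuracy estimate, linear in the sampling period, for sampled sliding modes \cite{levant}. Event-triggered funnel control \cite{schaa} has no prescribed input limit. Input-constrained funnel control \cite{berger} accepts arbitrary limits but widens the error bound during saturation.

\begin{table}[t]
\centering
\caption{Treatment of input limits in the closest model-free designs.}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Implementation & Requirement on the input limits\\
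\midrule
\cite{das,stc} & continuous & worst-case load plus a feedback term\\
\cite{berger} & continuous & none, but the error bound is widened\\
\cite{liberzon,lanza} & switched, sampled & input dominates a bound on the drift\\
\cite{schaa} & event-triggered & limits are not prescribed\\
\cite{source} & PETC & none stated (see the example in the text)\\
This article & PETC & demand in the closed box, recurrent reserve of order $h$\\
\bottomrule
\end{tabular}
\end{table}

The idea that a margin may be unnecessary comes from another field. In error diffusion, a greedy rule on a polytope keeps the accumulated error bounded even for demands on the boundary \cite{adler}; see \cite{harks} for recent quantitative bounds on greedy dynamics. A related estimate for piecewise constant subgradient flows is proved in \cite{sharif} by a separation of scales. These works, and the convex sets adapted to the faces of a polyhedron in \cite{dupuis}, suggested the Lyapunov function used below. They concern first-order dynamics in a fixed geometry. An EL system has a varying inertia, a position error that integrates every velocity error, and possibly unstable forces. Its error can grow without bound even when the demand is admissible. We are not aware of an earlier infinite-horizon accuracy guarantee for unknown EL systems with held inputs and saturated demand.

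The contributions are as follows.
\begin{enumerate}
\item We give a decentralised, approximation-free PETC policy that achieves PTPB tracking with error linear in the monitoring period (Theorem~\ref{thm:main}). It requires Lipschitz dynamics, a small clearance from the state limits, an admissible demand and a recurrent reserve. It does not require a torque margin at any single instant.
\item When a margin recurs on intervals of some fixed length, however short, the policy with a suitable plan succeeds exactly when arbitrarily accurate tracking away from the state limits is possible at all (Corollary~\ref{cor:iff}).
\item We prove lower bounds that hold even when the plant is known (Proposition~\ref{prop:lower}). The error must be linear in the monitoring period and exponential in the time between reserves. The reserve and the window length are of the right order, as is the update rate. The Lipschitz hypothesis cannot be weakened to continuity.
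\end{enumerate}

Section~\ref{sec:method} formulates the problem and the policy. Section~\ref{sec:stab} contains the stability proof and the analysis of the trigger. Section~\ref{sec:results} gives an example and the lower bounds, and Section~\ref{sec:concl} concludes.

\subsubsection*{Notation}
The symbol $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, and $\preceq$ compares vectors entry by entry. We write $\N_n=\{1,\dots,n\}$, $I_n$ for the identity matrix and $\mathbf 1_i$ for the $i$th unit vector. Also $\sat(s)=\max\{-1,\min\{1,s\}\}$. Solutions are understood in the sense of Carath\'eodory.

\section{Methodology}\label{sec:method}

\subsection{Problem Statement}

As in \cite{source}, the plant is
\begin{equation}\label{eq:plant}
M(q)\ddot q+H(q,\dot q)+d(t)=u(t),\qquad H(q,\dot q)=C(q,\dot q)\dot q+G(q)+F(\dot q),
\end{equation}
with $q\in\R^n$. The state $x=(q,\dot q)$ and the input must remain in the boxes
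\[
\X=\{(q,v):\ul q\preceq q\preceq\ol q,\ \ul v\preceq v\preceq\ol v\},\qquad
\U=\{u:\ul u\preceq u\preceq\ol u\},
\]
both of which have nonempty interior.

\begin{assumption}\label{ass:plant}
The matrix $M$ is symmetric and continuously differentiable, with $0<\ul m I_n\le M(q)\le\ol m I_n$. The map $H$ is locally Lipschitz, and $d$ is measurable and bounded. The feedback law may not use $M$, $H$ or $d$.
\end{assumption}

\begin{assumption}\label{ass:ref}
The reference $q_r$ has a Lipschitz derivative, and $x_r=(q_r,\dot q_r)$ stays in $\X$.
\end{assumption}

\emph{Problem}: Given $T,\epsilon>0$, find a PETC policy that keeps $x(t)\in\X$ and $u(t)\in\U$ for all $t\ge0$ and achieves the PTPB property
\begin{equation}\label{eq:ptpb}
\norm{x(t)-x_r(t)}\le\epsilon\qquad\text{for all }t\ge T.
\end{equation}
Local PTPB stability \cite{csk,source} asks for this from every initial state near $x_r(0)$.

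\begin{definition}
A \emph{plan} is a curve $q_p$ with Lipschitz derivative such that $q_p=q_r$ on $[T,\infty)$. We write $x_p=(q_p,\dot q_p)$. The \emph{demand} of the plan is
\[
u^*(t)=M(q_p(t))\ddot q_p(t)+H(x_p(t))+d(t).
\]
It is \emph{admissible} if $u^*(t)\in\U$ for almost every $t$. It has \emph{margin} $\mu>0$ on an interval if $\ul u_i+\mu\le u_i^*\le\ol u_i-\mu$ almost everywhere on that interval, for every $i$.
\end{definition}

The controller knows the plan but not its demand. The analysis uses the constants
\[
\kappa=\frac{\ol m}{\ul m},\qquad
\gamma=\max_{\ul q\preceq q\preceq\ol q}\ \max_{i}\,M_{ii}(M^{-1})_{ii},\qquad
\Gamma=2\sum_{k=1}^n\gamma^{k/2},\qquad
D=\norm{\ol u-\ul u},\qquad \Lambda=\frac{2D}{\ul m}.
\]
The number $\gamma\in[1,\kappa]$ measures inertial coupling and equals one for diagonal $M$.

Let $\ol a$ bound $\norm{\ddot q_p}$. Since $\X$ is compact, there are $L_q,L_v\ge0$ such that
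\begin{equation}\label{eq:lip}
\begin{gathered}
\norm{(M(q)-M(q'))a+H(q,v)-H(q',v')}\le L_q\norm{q-q'}+L_v\norm{v-v'},\\
\Bigl\lVert\sum\nolimits_i v_i\,\partial M(q)/\partial q_i\Bigr\rVert\le L_v
\end{gathered}
\end{equation}
for all $(q,v),(q',v')\in\X$ and $\norm a\le\ol a$. They define the \emph{time scale} of the plant,
\[
\theta^*=\min\bigl\{\sqrt{\ul m/L_q},\ \ul m/L_v\bigr\}\in(0,\infty].
\]

\subsection{PETC Design}

For $\tau>0$ and $a,b\in\R^n$, consider the time base generator
\[
P_\tau[a,b](t)=(1-3s^2+2s^3)\,a+\tau s(1-s)^2\,b,\qquad s=t/\tau\in[0,1],
\]
extended by zero for $t>\tau$. It leaves $a$ with velocity $b$ and comes to rest at the origin at time $\tau$. Setting the convergence time in this way is taken from \cite{tbg,source}. In particular,
\begin{equation}\label{eq:tbgplan}
q_p=q_r+P_T[x(0)-x_r(0)]
\end{equation}
is a plan that needs no model. The quintic generator of \cite{source}, or the output of any motion planner, may be used instead.

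The policy has four parameters: a monitoring period $h>0$, a block length $\theta$ that is an integer multiple of $h$, a band $\omega>0$, and a threshold $\alpha$ such that $1/\alpha$ is a positive integer. Errors are measured in the norm
\[
\nt{(a,b)}=\norm a/\theta+\norm b .
\]
At each multiple of $h$ the controller receives a measurement $\hat x$ with $\nt{\hat x-x}\le\sigma$. Exact measurements, as in \cite{source}, correspond to $\sigma=0$. Put
\[
e=q-q_p,\qquad z=(e,\dot e),\qquad \hat z=\hat x-x_p .
\]

The generator is restarted on every block $B_j=[t_j,t_{j+1})$, where $t_j=j\theta$. This defines a correction $\varphi$ and a filtered error $\xi$:
\begin{equation}\label{eq:xi}
\varphi(t)=P_\theta[\hat z(t_j)](t-t_j),\qquad \xi(t)=\dot e(t)-\dot\varphi(t),\qquad t\in B_j .
\end{equation}
Let $\hat\xi$ be the value of $\xi$ computed from the measured velocity, so that $\norm{\hat\xi-\xi}\le\sigma$.

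Joint $i$ stores a level $\lambda_i\in\alpha\mathbb Z\cap[-1,1]$, initially zero. At each monitoring instant it applies the rule
\begin{equation}\label{eq:policy}
\begin{gathered}
\text{if }\ |\sat(\hat\xi_i/\omega)-\lambda_i|\ge\alpha,\ \text{ replace $\lambda_i$ by a level nearest to }\sat(\hat\xi_i/\omega);\\
u_i=\tfrac12(\ol u_i+\ul u_i)-\tfrac12(\ol u_i-\ul u_i)\lambda_i .
\end{gathered}
\end{equation}
A replacement is an \emph{event}, and $u_i$ is held between events. The input always lies in $\U$, and each joint uses only its own measurements.

\begin{remark}
Two differences from \cite{source} matter. First, a relative threshold can leave the held input slightly short of the limit when the command is saturated, whereas \eqref{eq:policy} then transmits the limit itself. Second, the restarted generator replaces the fixed linear filter. This lets one favourable block remove the error accumulated during a long saturated stretch.
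\end{remark}

The band, the noise and the sampling enter the analysis through one number,
\begin{equation}\label{eq:delta}
\delta=\omega+\sigma+\Lambda h .
\end{equation}

\begin{definition}
Let $0<\ell\le\theta$. A block has an \emph{$\ell$-reserve} if, for every $i$ and every interval $J$ of length $\ell$ in the block,
\begin{equation}\label{eq:reserve}
\int_J(\ol u_i-u_i^*)\,dt\ge\ol m\delta
\qquad\text{and}\qquad
\int_J(u_i^*-\ul u_i)\,dt\ge\ol m\delta .
\end{equation}
\end{definition}

A block with margin $\mu$ has an $\ell$-reserve whenever $\mu\ell\ge\ol m\delta$. But \eqref{eq:reserve} can also hold when every $u_i^*$ is at one of its limits at every instant.

\section{Stability Analysis}\label{sec:stab}

For an integer $N\ge0$, set
\[
A=160\kappa,\qquad K_N=4\Gamma\sqrt\kappa\,A^{N+1},\qquad \ell_N=\frac{\theta}{120\,\kappa\,\Gamma^2A^N}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:ref} hold. Let $\theta\le\theta^*$ and $K_N\delta\le\varepsilon\le\theta D/(2\ul m)$. Suppose that the plan satisfies the following conditions.
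\begin{enumerate}[label=(\roman*)]
\item $\nt{x(0)-x_p(0)}\le\sigma$, and $\X$ contains the closed $\nt{\cdot}$-ball of radius $\varepsilon$ about $x_p(t)$ for all $t\ge0$.
\item The demand is admissible.
\item Among any $N+1$ consecutive blocks, at least one has an $\ell_N$-reserve.
\end{enumerate}
Then the solution of \eqref{eq:plant} under the policy \eqref{eq:xi}--\eqref{eq:policy} exists for all $t\ge0$ and satisfies
\[
x(t)\in\X,\qquad u(t)\in\U,\qquad \nt{x(t)-x_p(t)}<K_N\delta\le\varepsilon .
\]
In particular, \eqref{eq:ptpb} holds with $\epsilon=\max\{1,\theta\}\,\varepsilon$.
\end{theorem}

The usual Lyapunov function $\xi^\top M\xi$ does not give this result directly. Joints with $|\xi_i|<\delta$ may increase it at a rate of order $\delta$, so integrating its derivative yields only an estimate of order $\sqrt\delta$. We construct a function whose growth does not depend on the inputs of those joints.

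For a fixed configuration within the limits, let $\langle a,b\rangle=a^\top Mb/\ul m$, with norm $\norm\cdot_M\ge\norm\cdot$. For $I\subseteq\N_n$, let $y^I$ be the orthogonal projection of $\xi$, in this inner product, onto $E_I=\operatorname{span}\{\mathbf 1_i:i\in I\}$. Define
\[
\rho=\sqrt\kappa\,\delta,\qquad r_0=0,\qquad r_{k+1}=\sqrt\gamma\,(r_k+2\rho),\qquad r=r_n=\Gamma\rho,
\]
and
\begin{equation}\label{eq:V}
f_I=\norm{y^I}_M^2+r_{n-|I|}^2,\qquad V=\max_{I\subseteq\N_n}f_I .
\end{equation}
Then $V\ge f_{\N_n}=\norm\xi_M^2$ and $V\ge f_\emptyset=r^2$. Note also that $\sigma<\delta\le\rho\le r/2$. Call $I$ \emph{active} if $f_I\ge V-\rho^2$.

\begin{lemma}\label{lem:sign}
If $I$ is active and $i\in I$, then $|y_i^I|\ge\delta$ and $\sgn(y_i^I)\,\xi_i\ge\delta$.
\end{lemma}

\begin{proof}
Write $y=y^I$, $k=n-|I|$ and $s=(r_k^2+\rho^2)^{1/2}$. The vector $\chi=\ul mM^{-1}\mathbf 1_i$ satisfies $\langle\chi,a\rangle=a_i$ for all $a$. Its projection $\psi$ onto $E_I$ satisfies $\langle\psi,a\rangle=a_i$ for $a\in E_I$. Taking $a=\mathbf 1_i$ and using the Cauchy--Schwarz inequality gives
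\[
\norm\psi_M^2\ge\ul m/M_{ii}\ge1/\kappa .
\]
It follows that $\norm\chi_M^2=\ul m(M^{-1})_{ii}\le\gamma\norm\psi_M^2$, and hence $\norm{\chi-\psi}_M\le\sqrt{\gamma-1}\,\norm\psi_M$.

Since $I$ is active, $f_{\N_n}\le f_I+\rho^2$. This says that $\norm{\xi-y}_M\le s$. As $\xi-y$ is orthogonal to $\psi$,
\begin{equation}\label{eq:near}
|\xi_i-y_i|=|\langle\chi-\psi,\xi-y\rangle|\le\sqrt{\gamma-1}\,s\,\norm\psi_M .
\end{equation}

The space $E_I$ is the orthogonal sum of $E_{I\setminus\{i\}}$ and $\R\psi$. Thus $\norm{y}_M^2-\norm{y^{I\setminus\{i\}}}_M^2=y_i^2/\norm\psi_M^2$. Using $f_{I\setminus\{i\}}\le f_I+\rho^2$ and $r_{k+1}\ge\sqrt\gamma\,s+\rho$, we obtain
\[
\frac{y_i^2}{\norm\psi_M^2}\ge r_{k+1}^2-s^2\ge\bigl(\sqrt{\gamma-1}\,s+\rho\bigr)^2 .
\]
Together with \eqref{eq:near}, this gives $|y_i|-|\xi_i-y_i|\ge\rho\norm\psi_M\ge\delta$. Both claims follow.
\end{proof}

Let $Y_j=\max\{\nt{\hat z(t_j)},r\}$. The next lemma shows that any block multiplies $Y_j$ by at most $A$, while a block with a reserve resets it.

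\begin{lemma}\label{lem:block}
Let $\theta\le\theta^*$ and let the demand be admissible. Suppose that the solution exists up to $t_j$, and write $Y=Y_j$. Assume that $AY\le\theta D/(2\ul m)$ and that $\X$ contains the closed $\nt\cdot$-ball of radius $AY$ about $x_p(t)$ for $t\in[t_j,t_{j+1}]$.
\begin{enumerate}[label=(\alph*)]
\item The solution exists on $[t_j,t_{j+1}]$, and $\nt z<AY$ there. Moreover, $\norm{\dot\xi}\le\Lambda$ almost everywhere on $B_j$, and $Y_{j+1}\le AY$.
\item If $B_j$ has an $\ell$-reserve and $30\kappa\Gamma^2\ell\,Y\le\theta r$, then $Y_{j+1}\le4r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $\varphi$ and $\xi$ are extended to $t_{j+1}$ by continuity from the left. We have $\nt{z(t_j)}\le Y+\sigma<AY$. Let $[t_j,t^*]$ be the largest interval in $[t_j,t_{j+1}]$ on which the solution exists and $\nt z\le AY$. The state lies in $\X$ on this interval, and Steps 1--3 take place on it.

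\emph{Step 1: large errors receive full torque.} Differentiating the generator gives
\begin{equation}\label{eq:phi}
\nt{(\varphi,\dot\varphi)}\le\tfrac52Y,\qquad\norm{\ddot\varphi}\le6Y/\theta .
\end{equation}
By \eqref{eq:plant} and the definition of the demand,
\[
M(q)\dot\xi=u-u^*+b,\qquad b=(M(q_p)-M(q))\ddot q_p+H(x_p)-H(x)-M(q)\ddot\varphi .
\]
From \eqref{eq:lip}, \eqref{eq:phi} and $\theta\le\theta^*$,
\begin{equation}\label{eq:b}
\norm b\le\frac{\ul m}\theta\bigl(\nt z+6\kappa Y\bigr),\qquad\norm{\dot M}\le\frac{\ul m}\theta .
\end{equation}
In particular, $\norm b\le2\ul mAY/\theta\le D$. Since $\norm{u-u^*}\le D$, we get $\norm{\dot\xi}\le\Lambda$.

Suppose that $\xi_i(t)\ge\delta$ at some $t<t_{j+1}$. The latest monitoring instant up to $t$ lies in $B_j$. At that instant, $\hat\xi_i\ge\delta-\Lambda h-\sigma=\omega$. Every level other than $1$ differs from $1$ by at least $\alpha$, so \eqref{eq:policy} leaves $\lambda_i=1$. The other sign is symmetric. Therefore
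\begin{equation}\label{eq:full}
\xi_i(t)\ge\delta\ \Longrightarrow\ u_i(t)=\ul u_i,\qquad
\xi_i(t)\le-\delta\ \Longrightarrow\ u_i(t)=\ol u_i .
\end{equation}

\emph{Step 2: a differential inequality.} Evaluate \eqref{eq:V} along the solution. Put $R=\sqrt V$ and $S(t)=\max_{[t_j,t]}R$. Since $\norm{\xi(t_j)}\le\sigma<\delta$, Lemma~\ref{lem:sign} shows that only the empty set is active at $t_j$. Hence $R(t_j)=r$.

The function $e-\varphi$ has derivative $\xi$, and its norm at $t_j$ is at most $\theta\sigma$. With \eqref{eq:phi} and $\sigma\le Y/2$, this gives
\begin{equation}\label{eq:z}
\nt{z-(\varphi,\dot\varphi)}\le\sigma+2S,\qquad\nt z\le3Y+2S .
\end{equation}

Each $y=y^I$ is Lipschitz in time, and $\ul m\norm y_M^2=2y^\top M\xi-y^\top My$. When this is differentiated, the terms containing $\dot y$ cancel, because $\dot y\in E_I$ and $\xi-y$ is orthogonal to $E_I$. Thus, almost everywhere,
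\[
\ul m\dot f_I=2y^\top(u-u^*)+2y^\top b+y^\top\dot M(2\xi-y).
\]
Here $\norm y\le R$. Also $\norm{2\xi-y}\le2R$, since $\norm{2\xi-y}_M^2=4\norm\xi_M^2-3\norm y_M^2$.

Let $I$ be active and $i\in I$. Lemma~\ref{lem:sign}, \eqref{eq:full} and $u^*\in\U$ give $y_i(u_i-u_i^*)\le-\delta|u_i-u_i^*|$. For $i\notin I$ we have $y_i=0$. Using \eqref{eq:b} and \eqref{eq:z}, we conclude that
\begin{equation}\label{eq:fdot}
\dot f_I\le-\frac{2\delta}{\ul m}\sum_{i\in I}|u_i-u_i^*|+\frac{2R}\theta\,(9\kappa Y+3S)
\end{equation}
at almost every time at which $I$ is active.

\emph{Step 3: proof of (a).} The function $V$ is a maximum of finitely many Lipschitz functions. So, almost everywhere, $\dot V=\dot f_I$ for a maximising set $I$, which is active. By \eqref{eq:fdot}, $\dot R\le(9\kappa Y+3S)/\theta$, and therefore
\[
S(t)\le r+\frac3\theta\int_{t_j}^t(3\kappa Y+S)\,ds .
\]
Gronwall's inequality gives $3\kappa Y+S\le\mathrm e^3(3\kappa Y+r)$, so $S\le78\kappa Y$. By \eqref{eq:z}, $\nt z\le159\kappa Y<AY$. The strict inequality forces $t^*=t_{j+1}$.

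Both $\varphi$ and $\dot\varphi$ vanish at $t_{j+1}$. Hence \eqref{eq:z} gives $\nt{\hat z(t_{j+1})}\le2\sigma+2S(t_{j+1})$, and
\begin{equation}\label{eq:next}
Y_{j+1}\le r+2S(t_{j+1})\le AY .
\end{equation}

\emph{Step 4: proof of (b).} We claim that $V<r^2+\rho^2$ on $[t_j,t_{j+1}]$. Otherwise, let $t''$ be the first time at which $V=r^2+\rho^2$. Up to $t''$ we have $R\le S\le\frac{\sqrt5}2r$. The last term of \eqref{eq:fdot} is then at most $\beta=28\kappa rY/\theta$. The hypothesis of (b) gives
\[
\beta\ell<r^2/\Gamma^2=\rho^2 .
\]

Let $I$ be a maximising set at $t''$. It is nonempty, since $f_\emptyset=r^2$. As $f_I(t_j)\le r^2$, there is a last time $t'\in[t_j,t'')$ with $f_I(t')=r^2$. On $[t',t'']$ we have $f_I\ge r^2\ge V-\rho^2$, so $I$ is active throughout.

Fix $i\in I$. By Lemma~\ref{lem:sign}, the continuous function $\xi_i$ satisfies $|\xi_i|\ge\delta$ on $[t',t'']$, so it keeps its sign. By \eqref{eq:full}, $u_i$ stays at one and the same limit on $[t',t'')$. With $k=\lfloor(t''-t')/\ell\rfloor$, the reserve \eqref{eq:reserve} gives $\int_{t'}^{t''}|u_i-u_i^*|\,dt\ge k\,\ol m\delta$. Integrating \eqref{eq:fdot} yields
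\[
\rho^2=f_I(t'')-f_I(t')\le-2k\rho^2+(k+1)\beta\ell<(1-k)\rho^2\le\rho^2 ,
\]
a contradiction. This proves the claim. Now \eqref{eq:next} gives $Y_{j+1}\le(1+\sqrt5)r\le4r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_j$ be the number of consecutive blocks without an $\ell_N$-reserve that immediately precede $B_j$. Then $n_0=0$, and $n_j\le N$ by (iii). We show by induction that the solution exists up to $t_j$ and that $Y_j\le4A^{n_j}r$.

By (i), $\nt{\hat z(0)}\le2\sigma\le r$, so $Y_0=r$. Suppose that the claim holds for $j$. Then
\[
AY_j\le4A^{N+1}r=K_N\delta\le\varepsilon,\qquad30\kappa\Gamma^2\ell_NY_j\le\theta r .
\]
Thus Lemma~\ref{lem:block} applies. It gives $Y_{j+1}\le4r$ if $B_j$ has an $\ell_N$-reserve, and $Y_{j+1}\le AY_j$ otherwise. This is the claim for $j+1$.

Part (a) of the lemma now gives $\nt z<K_N\delta$ on every block, and (i) gives $x\in\X$. Finally, $x_p=x_r$ on $[T,\infty)$ and $\norm z\le\max\{1,\theta\}\nt z$.
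\end{proof}

\begin{remark}[The setting of \cite{source}]\label{rem:bounded}
In \cite{source}, $H$ is only known to be bounded on $\X$, say by $\ol H$. Suppose that the worst-case condition
\[
\ol m\,\ol a+\ol H+\sup\norm d+\mu\le\min_i\min\{\ol u_i,-\ul u_i\}
\]
holds for some $\mu>0$. Until it leaves $\X$, any closed-loop solution also solves a plant with $H=0$ and disturbance $d(t)+H(x(t))$. The demand for that plant has margin $\mu$. Hence, for $\ol m\delta\le\mu\ell_0$, Theorem~\ref{thm:main} applies with $N=0$, with (ii) and (iii) satisfied automatically, and the solution cannot leave $\X$. So the version with a uniform margin is a special case, and it needs no Lipschitz condition on $H$.
\end{remark}

If a true margin recurs, the reference itself can serve as the plan. This gives local PTPB stability on a neighbourhood that does not shrink with the prescribed bound.

\begin{corollary}[Local PTPB stability]\label{cor:local}
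Let Assumptions~\ref{ass:plant} and~\ref{ass:ref} hold. Take $q_p=q_r$ and $\theta\le\theta^*$. Suppose that the demand is admissible and that $\X$ contains the closed $\nt\cdot$-ball of radius $c>0$ about $x_r(t)$ for all $t$. Suppose also that among any $N+1$ consecutive blocks one has margin $\mu$, and that the first such block lies in $[0,T]$. Put
\[
\ol Y=\min\Bigl\{\frac cA,\ \frac{\theta D}{2\ul mA},\ \frac{\mu\theta}{30\,\ol m\,\Gamma\sqrt\kappa}\Bigr\}.
\]
If $K_N\delta\le A\ol Y$ and $\nt{x(0)-x_r(0)}\le\ol Y/(2A^N)$, then all constraints hold for $t\ge0$, and $\nt{x(t)-x_r(t)}<K_N\delta$ for $t\ge T$.
\end{corollary}

\begin{proof}
Take $\ell=\ol m\delta/\mu$. Whenever $Y_j\le\ol Y$, Lemma~\ref{lem:block}(a) applies to $B_j$, and $30\kappa\Gamma^2\ell Y_j\le\theta r$. In particular $\ell\le\theta$, and part (b) applies if $B_j$ has margin $\mu$.

The hypotheses give $4A^Nr\le\ol Y$ and $Y_0\le\ol Y/A^N$. The first block with margin has index $j_0\le N$. Hence $Y_j\le\ol Y$ for $j\le j_0$, and $Y_{j_0+1}\le4r$. From the time $t_{j_0+1}\le T$ onwards, the induction in the proof of Theorem~\ref{thm:main} gives $Y_j\le4A^Nr\le\ol Y$ and $\nt z<K_N\delta$.
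\end{proof}

Under a recurrent margin, admissibility of the demand is the exact feasibility condition.

\begin{corollary}[Exact feasibility]\label{cor:iff}
Let Assumptions~\ref{ass:plant} and~\ref{ass:ref} hold. Suppose that there are $\mu,\tau,W>0$ such that every interval of length $W$ in $[T,\infty)$ contains an interval of length $\tau$ on which the demand of $q_r$ has margin $\mu$. For a given initial state, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There is a compact set $\X'\subset\operatorname{int}\X$ such that, for every $\epsilon>0$, some measurable input with values in $\U$ keeps the state in $\X'$ and achieves \eqref{eq:ptpb}. The input may depend on the plant and on the whole disturbance.
\item Some plan starts at the initial state, stays in a compact subset of $\operatorname{int}\X$, and has admissible demand.
\item There are a plan and constants $\theta,K>0$ such that, for all small $\epsilon$, the policy \eqref{eq:xi}--\eqref{eq:policy} with $\delta\le\epsilon/K$ supplies the inputs in (a).
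\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a). Take inputs $u_k$ and motions $q_k$ for $\epsilon=1/k$. The states and accelerations are uniformly bounded. Along a subsequence, $(q_k,\dot q_k)$ therefore converges locally uniformly to some $(q_p,\dot q_p)$, and $\ddot q_k$ converges weakly-$*$ to $\ddot q_p$. The limit is a plan that starts at the initial state and stays in $\X'$. By \eqref{eq:plant}, $u_k$ converges weakly to its demand in $L^2$ on bounded intervals. Since $\U$ is closed and convex, the demand is admissible. This proves (b).

Assume (b). Choose $\theta\le\min\{\theta^*,\tau/2\}$ and $N\ge(T+W)/\theta$. Any $N+1$ consecutive blocks cover an interval of length $W$ in $[T,\infty)$, so one of them has margin $\mu$. That block has an $\ell_N$-reserve once $\ol m\delta\le\mu\ell_N$. For small $\epsilon$, Theorem~\ref{thm:main} gives \eqref{eq:ptpb} with $K=\max\{1,\theta\}K_N$ and keeps the state in a fixed compact subset of $\operatorname{int}\X$. This proves (c), and (c) implies (a).
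\end{proof}

The standing hypothesis of Corollary~\ref{cor:iff} holds for any periodic demand that has a margin on one interval, however short. The plan in (b) and (c) may depend on the plant and the disturbance. When \eqref{eq:tbgplan} satisfies (b), the plan needs no model either.

\subsection{Analysis of the Periodic Event-Triggering Mechanism}

Events of one joint are at least $h$ apart, so Zeno behaviour is excluded. The number of events also stays bounded as the monitoring becomes faster.

\begin{theorem}[Monitoring period and inter-event time]\label{thm:events}
Choose
\[
\omega=\frac\varepsilon{3K_N},\qquad h\le h^*=\frac{\varepsilon}{3K_N\Lambda},
\]
and suppose that $\sigma\le\alpha\omega/8$. Then $K_N\delta\le\varepsilon$. Under the remaining hypotheses of Theorem~\ref{thm:main}, two events of the same joint in the same block are at least $\nu=\alpha h^*/4$ apart. Each joint therefore has at most $1+\theta/\nu=O(1/\varepsilon)$ events per block, uniformly in $h$.
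\end{theorem}

\begin{proof}
By \eqref{eq:delta}, $\delta\le3\omega$, which is the first claim. Just after an event, $|\sat(\hat\xi_i/\omega)-\lambda_i|\le\alpha/2$. At the next event this quantity is at least $\alpha$. So $\hat\xi_i$ has changed by at least $\alpha\omega/2$, and $\xi_i$ by at least $\alpha\omega/2-2\sigma\ge\alpha\omega/4$. Within a block, $\norm{\dot\xi}\le\Lambda$ by Lemma~\ref{lem:block}(a). The change therefore takes a time of at least $\alpha\omega/(4\Lambda)=\nu$.
\end{proof}

\section{Results and Discussion}\label{sec:results}

This section is analytical. No simulations or experiments are reported.

\subsection{A Task That Is Always Saturated}

Let $M$ be constant, unknown and not necessarily diagonal, and let $H=0$. Then $\theta^*=\infty$. Consider a plan that satisfies (i) and whose demand is bang-bang: each $u_i^*$ alternates between $\ul u_i$ and $\ol u_i$ on arcs with lengths in $[\tau_1,\tau_2]$, where $\tau_1>0$. The switching times are unknown and may differ between joints.

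Take $N=0$ and $\theta=360\kappa\Gamma^2\tau_2$, so that $\ell_0=3\tau_2$. Every interval of this length contains two consecutive complete arcs of each joint. Hence \eqref{eq:reserve} holds once $\ol m\delta\le\tau_1\min_i(\ol u_i-\ul u_i)$. With $\sigma=0$ and $\omega=\Lambda h$, Theorem~\ref{thm:main} gives, for all small $h$ dividing $\theta$,
\[
\sup_{t\ge0}\nt{x(t)-x_p(t)}\le1280\,\Gamma\kappa^{3/2}\Lambda\,h .
\]
The demand saturates every actuator at every instant, so no condition that requires a positive torque margin covers this task.

\subsection{Lower Bounds}

In the following examples, $n=1$, $M=1$, $\U=[-1,1]$ and $q_r=q_p=0$. The plant starts at rest at the origin. A \emph{sampled controller} is any deterministic causal controller that sees the exact state at multiples of $h\le1$ and holds its input in between. It may know $M$ and $H$.

\begin{proposition}\label{prop:lower}
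\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $H=-q$, $\mu\in[0,1)$ and $W\ge h$. For every sampled controller, one of the two disturbances $d=\pm(1-\mu)$ on $[0,W]$ gives
\[
|q(W)|+|\dot q(W)|\ge(1-\mathrm e^{-h}-\mu)\,\mathrm e^W .
\]
The sign does not depend on $W$.
\item Let $H=q$ and $d(t)=\sgn\sin(t-1)$. For every $h>0$, every input in $\U$ that is held between multiples of $h$ produces an unbounded state.
\item Let $H=0$, and let $d$ alternate between $\frac12$ and $-\frac12$ on intervals of length $5\varepsilon$. Any input that keeps $|\dot q|\le\varepsilon$ changes its value in every period of $d$.
\item Let $H=-\sgn(q)\sqrt{|q|}$. For every sampled controller, one of the two disturbances $d=\pm1$ on $[0,1]$ gives $|q(1)|\ge1/144$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The variable $\zeta=q+\dot q$ satisfies $\dot\zeta=\zeta+u-d$. The input on $[0,h)$ does not depend on $d$. By symmetry, assume that it is nonnegative, and take $d=-(1-\mu)$. Then $\zeta(h)\ge(1-\mu)(\mathrm e^h-1)$, and $\dot\zeta\ge\zeta-\mu$ on $[h,W]$. Hence
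\[
\zeta(W)-\mu\ge(\zeta(h)-\mu)\,\mathrm e^{W-h}\ge(1-\mu-\mathrm e^{-h})\,\mathrm e^W .
\]

(b) Put $p(t)=\sin(t-1)$ and $\zeta=\dot qp-q\dot p$. Then $\dot\zeta=up-|p|$. Over $[kh,(k+1)h]$, $\zeta$ therefore decreases by at least $g(kh)$, where
\[
g(s)=\int_s^{s+h}|p|\,dt-\Bigl|\int_s^{s+h}p\,dt\Bigr|\ge0 .
\]
The function $g$ is continuous and $\pi$-periodic. Since $\pi$ is irrational, the zeros $1$ and $1+\pi$ of $p$ are not both multiples of $h$. So $p$ changes sign inside some monitoring interval, and $g(k_0h)>0$ for some $k_0$. Modulo $\pi$, the sequence $kh$ returns infinitely often to every neighbourhood of $k_0h$. Thus $\sum_kg(kh)=\infty$ and $\zeta\to-\infty$. Finally, $|\zeta|\le\norm{(q,\dot q)}$.

(c) If $u$ is constant during a period, then $|u-d|\ge\frac12$ on one of its two halves. On that half, $\dot q$ changes by at least $5\varepsilon/2>2\varepsilon$.

(d) By symmetry, assume that $u\ge0$ on $[0,h)$, and take $d=-1$. Then $q$ and $\dot q$ become positive at once, and $\ddot q\ge\sqrt q$ on $[0,1]$. Multiplying by $\dot q$ and integrating gives $\dot q^2\ge\frac43q^{3/2}$. Hence $\frac d{dt}q^{1/4}\ge1/\sqrt{12}$ and $q(1)\ge1/144$.
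\end{proof}

These bounds compare with Theorems~\ref{thm:main} and~\ref{thm:events} as follows. In (a) and (b), $\theta^*=1$, $\kappa=1$, $\Gamma=2$ and $\Lambda=4$. We take $\theta=1$, $\sigma=0$ and $\omega=h$, so that $\delta=5h$.

\begin{itemize}
\item \emph{Accuracy.} In (a), take $\mu=0$ and $W=N\ge1$, and let $d=0$ afterwards. For small $h$, Theorem~\ref{thm:main} bounds the error by $40\cdot160^{N+1}h$. No sampled controller can guarantee less than $\mathrm e^Nh/2$. Both the linear dependence on $h$ and the exponential dependence on $N$ are necessary. The same example shows that the clearance in (i) cannot be omitted.
\item \emph{Size of the reserve.} For the plant in (a) and small $h$, a permanent margin $\delta/\ell_0=2400h$ is sufficient. With a permanent margin below $1-\mathrm e^{-h}$, the error can be unbounded.
\item \emph{Window length.} For $N=0$, the theorem accepts windows of length $\theta^*/480$. The demand in (b) satisfies \eqref{eq:reserve} on all windows of any fixed length greater than $\pi\theta^*$, once $\delta$ is small. Yet tracking is impossible, even with advance knowledge of $d$.
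\item \emph{Update rate.} By (c), the rate $O(1/\varepsilon)$ has the optimal worst-case order.
\item \emph{Regularity.} By (d), if $H$ is merely continuous, one saturated interval can cause an error that does not tend to zero with $h$.
\end{itemize}

The comparison concerns orders only. The numerical constants are conservative and are not intended as tuning rules. The reserve condition is sharp in the worst-case sense just described, but we do not claim that it is necessary for each individual plant.

\section{Conclusion}\label{sec:concl}

For EL systems with Lipschitz dynamics, prescribed-time tracking by periodic event-triggered control does not need a permanent torque margin. An admissible demand, a clearance of order $h$ from the state limits and a recurrent reserve of order $h$ give an error of order $h$ for all later time. When a margin recurs on intervals of fixed length, the resulting feasibility condition is exact. Two quantitative questions remain open. One is the best base of the exponential in $N$. The other is whether another model-free policy can avoid the factor $\Gamma$, which grows exponentially with the number of joints when $\gamma>1$.

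\end{document}
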